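# Sparse quantization trees for filtering a mixing signal: the exact rate with one frozen matrix

Claude

*Autonomous unpublished manuscript*

A quantized filter runs the forward recursion on a finite Markov chain built off-line. With $N$ nodes and $\nu$ transitions per node, it costs $O(\nu N)$ operations per observation. We study the accuracy that can be kept for all time when $\nu$ is fixed and $N\to\infty$. The signal is stationary on $[0,1]^d$ with a positive Lipschitz transition density. The likelihood is positive and log-Lipschitz, under an exponential moment condition. We simulate $\nu$ transitions from each node once, and reuse the resulting matrix at every step. Suppose that $\log\nu$ exceeds the mutual information rate of signal and observations. On quasi-uniform grids with $d\geqslant2$, the supremum over time of the mean Wasserstein error is then $N^{-\min(1/d,\beta_\nu)+o(1)}$ in probability, where $\beta_\nu$ is determined by a Gallager function. On a random grid, the error for a fixed bounded test function is at most $N^{-\beta_\nu+o(1)}$ in every dimension, and $\beta_\nu=1/2$ once $\nu$ exceeds an explicit constant. When mixtures of the observation densities are identifiable, we also bound the exponent attainable by any tree. In that case no tree is consistent uniformly in time if $\log\nu$ is below the information rate.

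*Keywords:* hidden Markov model; information rate; nonlinear filtering; soft covering; sparse random matrix; time-uniform error; vector quantization

## 1. Introduction

Let $(X_k)_{k\geqslant0}$ be a stationary Markov chain on $E=[0,1]^d$, with transition density $p$ and invariant law $\mu$. It is seen through observations $Y_1,Y_2,\ldots$ which, given the signal, are independent with densities $g(X_k,\cdot)$. The object to be computed is the filter $\Pi_n$, the law of $X_n$ given $Y_1,\ldots,Y_n$. In all that follows $p$ is positive and Lipschitz, and $g$ is positive and log-Lipschitz in the state. The precise conditions are (A1) and (A2) in Section 2.

A *quantization tree* is a finite Markov chain prepared before any observation is made. It has a finite set of nodes at each time, node $j$ carrying a point $x^j\in E$, together with an initial law $\tilde\Pi_0$ and stochastic matrices $S_k$. Its filter is

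$$\tilde\Pi_k(j)\ \propto\ g(x^j,Y_k)\sum_i\tilde\Pi_{k-1}(i)S_k^{ij}.\tag{1.1}$$

The tree has *connectivity* $\nu$ if no row of any $S_k$ has more than $\nu$ non-zero entries.

Pagès and Pham (2005) built such trees on optimal grids of $N$ points and bounded the error at a fixed horizon by $O(N^{-1/d})$. Their comparison with particle methods rests on two further points, made in their Section 6. A stationary signal needs only one matrix, and this matrix can be pruned to some number $\nu$ of connections per node, which makes the cost linear in $N$. Their bounds, however, concern the exact transition weights, of which there are $N^2$ in our setting. So do the refinements of Sellami (2010) and Pagès and Sagna (2018). Bally and Pagès (2003) analysed simulated weights for stopping problems with a finite horizon.

We therefore ask what an off-line method of linear cost can achieve over an unlimited time. The answer involves the mutual information rate $\bar I$ of $X$ and $Y$, and the function

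$$\Psi(\beta)=\lim_{n\to\infty}\frac1n\log G_n(\beta),\qquad G_n(\beta)=\int\Big(\mathbb E\prod_{k=1}^n g(X_k,y_k)^{1/(1-\beta)}\Big)^{1-\beta}\mathrm dy .\tag{1.2}$$

This function is convex, with $\Psi(0)=0$ and $\Psi'(0+)=\bar I$. When $\log\nu>\bar I$, set

$$\beta_\nu=\sup\{\beta\in(0,1/2]:\ \Psi(\beta)<\beta\log\nu\}>0 .\tag{1.3}$$

Draw $\nu$ successors for each node by Monte Carlo simulation, freeze the resulting matrix, and use it in (1.1) for ever. On a quasi-uniform grid with $d\geqslant2$, we prove that

$$\sup_{n\geqslant1}\mathbb E\,W_1(\tilde\Pi_n,\Pi_n)=N^{-\min(1/d,\,\beta_\nu)+o(1)}$$

in probability with respect to the off-line draw. On a random grid, the error for a fixed bounded test function is at most $N^{-\beta_\nu+o(1)}$, whatever the dimension. Moreover $\beta_\nu=1/2$ as soon as $\nu>\int\sup_xg(x,y)\,\mathrm dy$. A fixed sparse linear recursion, with no on-line random numbers, thus attains the time-uniform Monte Carlo rate of the particle filter, up to logarithms and at linear cost.

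We also bound what a better design could do, assuming that mixtures of the observation densities are identifiable. If $\log\nu<\bar I$, the long-run error of every tree of connectivity $\nu$ is at least a positive constant, however large its grids. Above this threshold, a second information function bounds the order of convergence of every tree.

Time-uniform bounds for particle filters under mixing assumptions like ours are classical (Del Moral 2004). The closest filtering results are those of Whiteley *et al.* (2016) and Sen and Thiery (2019) on particle filters with limited interaction. The latter obtain the rate $N^{-1/2}$ on communication graphs of bounded degree, under a sufficient spectral condition and for likelihoods bounded above and below. In both papers the particles are simulated afresh at each step. Random grids with full transition matrices are due to Rust (1997).

The function $\Psi$ is a version of the function of Gallager (1965). The role of mutual information in approximating the output of a channel goes back to Wyner (1975) and Han and Verdú (1993). Yagli and Cuff (2019) found the exact exponent for independent codewords on a memoryless channel. Equation (1.3) parallels the exponent of Viterbi (1967) for trellis codes, and the threshold parallels the freezing transition of Derrida and Spohn (1988).

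The difficulty here is that one matrix is used at all times. The current filter depends on every row, so the local errors are not martingale increments. We handle this with a truncated second moment over paths, in which two paths may use the same transition at different times. A resampling argument then gives control from every starting node. Finally, the randomness of the observations brings the filter back to a good state from any state.

The restrictions should be kept in mind. Gaussian signals on $\mathbb R^d$, such as those in the experiments of Pagès and Pham, are not covered. We do not decide consistency at $\log\nu=\bar I$, and the best exponent over all trees is only bracketed. Constants, and $\Psi$ itself, may grow with $d$.

Section 2 contains preliminaries. Section 3 describes the sparse filter and proves the upper bounds. Section 4 shows that the rate is exact, and Section 5 treats arbitrary trees. Section 6 discusses cost and two examples. Two auxiliary lemmas are proved in the appendices.

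A word on notation. The Euclidean norm is rescaled so that $E$ has diameter one, and $W_1$ is the associated Wasserstein distance. We write $\|\xi\|_{\mathrm{TV}}$ for the total mass of $|\xi|$, and $\int\cdots\mathrm dy$ for integration over all observation variables present. Constants $c,C$ do not depend on $N$ or on time. The symbol $\mathrm{pl}_N$ denotes a positive quantity bounded by a fixed power of $\log N$. Estimates are meant for large $N$.

## 2. Filters and information rates: preliminaries and remarks

The observations take values in a space with a $\sigma$-finite measure $\mathrm dy$. Put $g_y=g(\cdot,y)$, $\bar g=\sup_xg(x,\cdot)$ and $\underline g=\inf_xg(x,\cdot)$. We always assume the following.

**(A1)** The density $p$ is positive and Lipschitz on $E\times E$.

**(A2)** We have $g>0$, and there are a measurable function $\ell\geqslant0$ and a number $t_0>0$ such that
$$|\log g(x,y)-\log g(x',y)|\leqslant\ell(y)|x-x'|,\qquad\int\bar g(y)\,\mathrm e^{t_0\ell(y)}\,\mathrm dy<\infty .$$

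Condition (A2) holds for a Lipschitz sensor in non-degenerate additive Gaussian noise. It also holds for a centred Gaussian observation whose standard deviation is a positive Lipschitz function of the state.

Let $P$ be the signal kernel, and $\mathbb P^\pi$ the law of the model with $X_0\sim\pi$. With $g_y$ acting by multiplication, set

$$\gamma^\pi_m=\pi Pg_{y_1}P\cdots g_{y_{m-1}}P,\qquad\eta_m^\pi=\frac{\gamma_m^\pi}{\gamma_m^\pi(1)},\qquad\phi_n^\pi=\gamma^\pi_{n+1}(1).$$

Thus $\eta^\pi_m$ is the predictor of $X_m$, and $\phi_n^\pi$ is the density of $(Y_1,\ldots,Y_n)$. The superscript is omitted for the nominal initial law. The same objects for a tree carry a tilde. In particular, $\tilde{\mathbb P}^v$ is the law of the tree's chain started from $v$, together with observations emitted by that chain. A measure on nodes is also regarded as a measure on $E$, and a node or point as a Dirac mass.

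We use three facts. Fix $\kappa\in(0,1)$ with $\kappa\leqslant p\leqslant1/\kappa$, and let $\tau=1-\kappa^2$.

First, for every non-negative functional $F$ of $(X_k,Y_k)_{k\geqslant1}$,

$$\mathbb E^\pi F\leqslant\kappa^{-2}\,\mathbb E^{\pi'}F.\tag{2.1}$$

Hence expectations of non-negative products over consecutive time blocks factorize, up to a factor $\kappa^{\pm2}$ for each cut.

Second, given the observations, the signal is a Markov chain whose kernels have Doeblin constant at least $\kappa^2$ (Cappé *et al.* 2005, Section 4.3). So, for all observation values,

$$\|\eta_m^\pi-\eta_m^{\pi'}\|_{\mathrm{TV}}\leqslant2\tau^m.\tag{2.2}$$

The same bound holds without observations.

Third, for any tree let $R_k=\tilde\phi^v_k/\phi^\pi_k$, and start the two filters from $v$ and $\pi$. The Bayes formula gives $R_k/R_{k-1}=\Pi_k(u)/\tilde\Pi_k(u)$ with $u=\bar g(y_k)/g_{y_k}$. This function lies between $1$ and $\mathrm e^{\ell(y_k)}$, and its Lipschitz constant is at most $\ell(y_k)\mathrm e^{\ell(y_k)}$. Therefore

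$$|\log(R_k/R_{k-1})|\leqslant\ell(y_k)\min\{1,\ \mathrm e^{\ell(y_k)}W_1(\tilde\Pi_k,\Pi_k)\}.\tag{2.3}$$

Finally, let $L_n(x,y)=\prod_{k=1}^ng(x_k,y_k)$, and let $\imath_n=\log(L_n(X,Y)/\phi_n(Y))$ be the information density. The next lemma is proved in Appendix A.

**Lemma 2.1.** *The sequence $\imath_n/n$ converges in $L^1$ to a constant $\bar I$. The limit in (1.2) exists for $0\leqslant\beta<1$ and is convex in $\beta$. Moreover,*
$$\beta\bar I\leqslant\Psi(\beta)\leqslant\beta\log\int\bar g\,\mathrm dy,\qquad\lim_{\beta\downarrow0}\Psi(\beta)/\beta=\bar I .$$

## 3. Approximate filter by sparse quantization

### 3.1. Method

We start from points $x^1,\ldots,x^N$, a full stochastic matrix $\hat P$ and weights $\hat\mu$, of one of two kinds.

**(V) Voronoi grid.** The points are quasi-uniform: they are $cN^{-1/d}$-separated, and every point of $E$ is within $CN^{-1/d}$ of one of them. Optimal quadratic grids for $\mu$ are of this type (Gruber 2004). With $V_i$ the Voronoi cells, $\hat\mu^i=\mu(V_i)$. The entry $\hat P^{ij}$ is either $\mathbb P(X_1\in V_j\mid X_0\in V_i)$ or $P(x^i,V_j)$. These are the marginal and Markovian quantizations of Pagès and Pham.

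**(R) Random grid.** The points are the first $N$ terms of an independent uniform sequence in $E$. The entry $\hat P^{ij}$ is proportional to $p(x^i,x^j)$, and $\hat\mu^j$ is proportional to the density of $\mu$ at $x^j$.

Give each node $i$ the *slots* $(i,a)$, $1\leqslant a\leqslant\nu$. Draw independent targets $J(i,a)$ with law $\hat P(i,\cdot)$, and set

$$S^{ij}=\nu^{-1}\,\#\{a:\ J(i,a)=j\}.$$

The sparse filter is (1.1) with $\tilde\Pi_0=\hat\mu$ and $S_k=S$ for all $k$. We write $\mathbf P,\mathbf E$ for the off-line randomness, and $\mathbb E$ for the average over the true observations with $S$ fixed. Objects built from the chain $(\hat\mu,\hat P)$ carry a hat.

### 3.2. Error analysis

**Theorem 3.1.** *Assume (A1) and (A2). Let $\nu\geqslant2$ and $\beta\in(0,1/2]$ satisfy $\Psi(\beta)<\beta\log\nu$. There is a constant $c$ for which each of the following holds with $\mathbf P$-probability tending to one as $N\to\infty$.*

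*(a) In case (V), if also $\beta\leqslant1/d$,*
$$\sup_{n\geqslant1}\mathbb E\,W_1(\tilde\Pi_n,\Pi_n)\leqslant(\log N)^cN^{-\beta}.$$

*(b) In case (R), for any $d$ and any Borel function $f$ with $|f|\leqslant1$ chosen before the draw,*
$$\sup_{n\geqslant1}\mathbb E\,|\tilde\Pi_nf-\Pi_nf|\leqslant(\log N)^cN^{-\beta}.$$

**Remark 3.1.** By Lemma 2.1, an admissible $\beta$ exists exactly when $\log\nu>\bar I$. Every $\beta\in(0,\beta_\nu)$ is then admissible.

**Remark 3.2.** The proof shows that, after $\mathrm{pl}_N$ steps, the bounds hold for any initial weights.

We treat the two cases together. In case (V), let $\mathrm{err}=W_1$ and
$$\|\xi\|_*=\sup\{|\xi(\varphi)|:\ \|\varphi\|_\infty\leqslant1,\ [\varphi]_{\mathrm{Lip}}\leqslant1\}.$$
In case (R), let $\mathrm{err}(\pi,\pi')=|\pi f-\pi'f|$ and
$$\|\xi\|_*=\int\big(|\xi(g_y)|+|\xi(fg_y)|\big)\,\mathrm dy .$$
In both cases,

$$|\xi(1)|\leqslant\|\xi\|_*\leqslant2\|\xi\|_{\mathrm{TV}},\qquad\int|\xi(g_y)|\,\mathrm dy\leqslant C\|\xi\|_* .\tag{3.1}$$

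If $\Pi,\Pi'$ are the Bayes updates of $\eta,\eta'$ by $y$, then $\eta(g_y)(\Pi\varphi-\Pi'\varphi)=(\eta-\eta')(g_y(\varphi-\Pi'\varphi))$. Consequently,

$$\int\eta(g_y)\,\mathrm{err}(\Pi,\Pi')\,\mathrm dy\leqslant C\|\eta-\eta'\|_* .\tag{3.2}$$

Four lemmas lead to the theorem. The first concerns the full matrix and is proved in Appendix B. In case (R) it holds for almost every sequence of points, and we condition on such a sequence.

**Lemma 3.1.** *After decreasing $\kappa$ if necessary, the following hold.*

*(i) All the numbers $N\hat P^{ij}$ and $N\hat\mu^j$ lie in $[\kappa,1/\kappa]$. In particular, (2.1) holds for the chain $\hat X$.*

*(ii) The finite-dimensional laws of $\hat X$ converge weakly to those of $X$, and $\hat G_n(\beta)\to G_n(\beta)$ for every $n$ and $\beta$.*

*(iii) For $(v,\pi)=(j,x^j)$ or $(\hat\mu,\mu)$, we have $\int\|\hat\gamma_m^v-\gamma_m^\pi\|_*\,\mathrm dy\leqslant Cm\epsilon_N$. Here $\epsilon_N=N^{-1/d}$ in case (V), and $\epsilon_N=N^{-1/2}\log N$ in case (R).*

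Put $\alpha=1/(1-\beta)\in(1,2]$. Choose $b$ and $\theta<1$ with $\kappa^{-2}G_b(\beta)<(\theta\nu^\beta)^b$. Parts (i) and (ii) give

$$\nu^{-\beta n}\hat G_n(\beta)\leqslant C\theta^n\qquad\text{for all }n.\tag{3.3}$$

We need some terminology. A *path* is a sequence $\omega=(\omega_0,a_1,\omega_1,\ldots,a_m,\omega_m)$ of nodes and labels $a_k\in\{1,\ldots,\nu\}$. Its $k$th step is *present* if $J(\omega_{k-1},a_k)=\omega_k$. A path is *simple* if its nodes are distinct.

Let $\omega,\omega'$ be simple paths and $I$ an interval of integers. We say that $\omega'$ *follows* $\omega$ on $I$ with shift $s$ if $\omega'_k=\omega_{k+s}$ for $k\in I$, and $a'_k=a_{k+s}$ for $k\in I\setminus\{\min I\}$. The maximal intervals of this kind, single times included, are the *stretches* of $\omega'$. They partition the set of times at which $\omega'$ is on a node of $\omega$. The steps common to the two paths are exactly the steps inside stretches.

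Let $\tilde\gamma^v_{r,m}$ be defined like $\tilde\gamma_m^v$, with $S$ in the first $r$ transitions and $\hat P$ in the others.

**Lemma 3.2.** *For every node $j$, every $m\geqslant1$ and $0\leqslant r\leqslant m$,*
$$\mathbf E\int\|\tilde\gamma^j_m-\tilde\gamma^j_{r,m}\|_*\,\mathrm dy\leqslant Cm^4(N^{-\beta}+\theta^r)\log N,$$
$$\mathbf E\int\|\tilde\gamma^{\hat\mu}_m-\hat\gamma^{\hat\mu}_m\|_*\,\mathrm dy\leqslant Cm^4N^{-\beta}\log N .$$

**Proof.** *Step 1: reduction to one test function.* Let $\|\varphi\|_\alpha=(N^{-1}\sum_i|\varphi(i)|^\alpha)^{1/\alpha}$. It suffices to prove both bounds with $|\xi(\varphi)|$ in place of $\|\xi\|_*$ and $\|\varphi\|_\alpha$ in place of $\log N$.

In case (R), this follows from Fubini's theorem and $\int\bar g<\infty$. In case (V), each dyadic cube of some generation $Q=O(\log N)$ contains at most one node. Telescoping a Lipschitz function along the generations gives
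$$\|\xi\|_*\leqslant C\sum_{q=0}^Q2^{-q}\sum_{D}|\xi(D)|,$$
where $D$ runs over the cubes of generation $q$. By Hölder's inequality, $\sum_D\|\mathbf 1_D\|_\alpha\leqslant2^{qd\beta}\leqslant2^q$, which proves the reduction.

By linearity and continuity we may take $\varphi>0$. Let $v$ be $j$ or $\hat\mu$, with $r=0$ in the second case.

*Step 2: path expansion.* Fix $y$. Put $g_0=1$, $g_k=g_{y_k}$ for $0<k<m$, and $g_m=\varphi$. With $Z=\hat\gamma_m^v(\varphi)$, define a probability on paths and a random weight by
$$\mathsf P(\omega)=\frac{v(\omega_0)}{Z\nu^m}\prod_{k=1}^m\hat P^{\omega_{k-1}\omega_k}g_k(\omega_k),\qquad\chi_r(\omega)=\prod_{k=1}^r\frac{\mathbf 1\{\text{step $k$ is present}\}}{\hat P^{\omega_{k-1}\omega_k}} .$$
Then $\tilde\gamma^v_{r,m}(\varphi)=Z\,\mathsf E\chi_r$, and $\mathbf E\chi_r(\omega)=1$ for simple $\omega$.

A walk uses only fresh slots until it first repeats a node. After averaging over $S$, it therefore repeats a node with probability at most $m^2/(\kappa N)$. This holds also when its later steps are drawn from $\hat P$. Hence the non-simple paths contribute at most
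$$Cm^2N^{-1}\|\varphi\|_\infty\leqslant Cm^2N^{-\beta}\|\varphi\|_\alpha$$
to the integrated error. It remains to bound $\int Z\,\mathbf E|U|\,\mathrm dy$, where $U=\mathsf E[(\chi_m-\chi_r)\mathbf 1_{\mathrm{simple}}]$.

For an interval $I\subset[0,m]$, let $Z_I=\hat{\mathbb E}\prod_{k\in I}g_k(\hat X_{k-\min I+1})$. Let $Z_I^{(\alpha)}$ be the same quantity with $g_k^\alpha$ in place of $g_k$. Define
$$M_I=\nu^{-\beta|I|}\frac{(Z_I^{(\alpha)})^{1/\alpha}}{Z_I},\qquad w(I,s)=\frac{\nu^{-|I|}}{Z_I}\prod_{k\in I}g_k(\omega_{k+s}),\qquad w_l=w([1,l],0).$$
These quantities equal $1$ for an empty interval.

Under $\mathsf P$ the labels are uniform and independent of everything else. By Lemma 3.1(i), given the path before time $\min I$, the nodes on $I$ take the values $z=(z_k)_{k\in I}$ with probability at most

$$CZ_I^{-1}\,\hat{\mathbb P}\big((\hat X_1,\ldots,\hat X_{|I|})=z\big)\prod_{k\in I}g_k(z_k).\tag{3.4}$$

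This is valid if $\min I\geqslant1$, and also for $\min I=0$ when $v=\hat\mu$. Apply it on $I+s$, and use Hölder's inequality with exponents $\alpha$ and $1/\beta$. This gives

$$\mathsf E\big[w(I,s)^{\alpha-1}\,\big|\,\text{path before }I+s\big]\leqslant CM_{I+s}M_I^{\alpha-1}.\tag{3.5}$$

*Step 3: covariances.* Let $\Xi_l=N^{-1}\sum w(I,s)$, summed over non-empty intervals $I$ and shifts $s$ with $I,\,I+s\subset[l+1,m]$. Set
$$\Theta=\sum_{l=r}^mw_l+\sum_{l=0}^mw_l\,\Xi_l\quad\text{if }v=j,\qquad\Theta=\Xi_{-1}\quad\text{if }v=\hat\mu .$$
Write $c(\omega,\omega')=\mathbf E[(\chi_m-\chi_r)(\omega)\,(\chi_m-\chi_r)(\omega')]$. We claim that there is a constant $t_1>0$ such that, for simple $\omega$ with $\Theta(\omega)\leqslant t_1$,

$$\sum_{\omega'\text{ simple}}\mathsf P(\omega')\,c(\omega,\omega')^+\leqslant C\,\Theta(\omega).\tag{3.6}$$

We always have $c(\omega,\omega')\leqslant2/\prod\hat P$, where the product is over the common steps. Suppose that a stretch $(I,s)$ is prescribed. By (3.4), the conditional probability that $\omega'$ follows $\omega$ there, divided by the product of $\hat P$ over the steps of the stretch, is at most $Cw(I,s)/N$. The factor $1/N$ is the price of entering at a prescribed node.

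If $v=\hat\mu$, the covariance vanishes when there is no stretch. Successive conditioning bounds the remaining sum by $2\sum_{q\geqslant1}(C\,\Xi_{-1})^q$.

If $v=j$, there is an initial stretch $[0,l]$ with shift zero, which contributes a factor at most $Cw_l$. All other stretches have $I,\,I+s\subset[l+1,m]$, because $\omega'$ is simple. Suppose that there are no others and that $l<r$. Then $\omega'$ visits none of $\omega_r,\ldots,\omega_m$, and averaging first over the slots of these nodes gives $c(\omega,\omega')=0$. The sum in (3.6) is therefore at most
$$C\sum_{l\geqslant r}w_l+C\sum_{l\geqslant0}w_l\sum_{q\geqslant1}(C\,\Xi_l)^q .$$
In both cases $\Xi_l\leqslant\Theta\leqslant t_1$, so the geometric series converge for small $t_1$. This proves (3.6).

*Step 4: truncation.* Let $A=\mathsf E\,\Theta^{\alpha-1}$ and $t=A^{1/\alpha}$. If $t\leqslant t_1$, bound the paths with $\Theta>t$ in the first moment and the others in the second. We obtain
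$$\mathbf E|U|\leqslant2\mathsf P(\Theta>t)+\big(C\,\mathsf E[\Theta\mathbf 1_{\Theta\leqslant t}]\big)^{1/2}\leqslant2t^{1-\alpha}A+(Ct^{2-\alpha}A)^{1/2}\leqslant Ct .$$
If $t>t_1$, then $\mathbf E|U|\leqslant2\leqslant Ct$ as well.

The functions $u^{\alpha-1}$ and $u^{1/\alpha}$ are subadditive, so (3.5) gives
$$t\leqslant C\sum_{l\geqslant r}M_{[1,l]}+CN^{-\beta}\sum_{l,I,s}M_{[1,l]}(M_I+M_{I+s}).$$
When $v=\hat\mu$, the first sum is absent and the second has only $l=-1$.

Multiply a term of this bound by $Z$, and cut the time interval at the ends of the intervals that appear in the term. There are at most four pieces $I'$, and $Z\leqslant C\prod Z_{I'}$ by (2.1). The pieces involve disjoint observation variables. We have $\int Z_{I'}\,\mathrm dy\leqslant C$, and $\int Z_{I'}M_{I'}\,\mathrm dy\leqslant C\theta^{|I'|}$ by (3.3). For the piece containing $m$, both bounds acquire a factor $\|\varphi\|_\alpha$. Since there are $O(m^4)$ terms, the lemma follows. □

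From now on $T=\lceil\log^4N\rceil$. For a set $D$ of nodes, let $H_D(j)$ be the probability that the chain $S$ started at $j$ visits $D$ by time $3T$. This number does not depend on the rows of $D$. Changing those rows moves the law of the first $3T$ steps by at most $2H_D(j)$ in total variation. Put $H_i=N^{-1}\sum_jH_{\{i\}}(j)$.

**Lemma 3.3.** *For $1\leqslant k\leqslant4$, we have $\mathbf EH_i^k\leqslant(CT^2/N)^k$.*

**Proof.** We use successive walkers, a device familiar from Bordenave *et al.* (2018). Run $k$ walkers one after another from independent uniform nodes, revealing slots only when they are needed. The left-hand side is the probability that all of them visit $i$.

To do so, each walker must enter the set formed by $i$ and the nodes visited by its predecessors. This set has $O(T)$ elements. The first entry occurs either at the start or through a freshly revealed slot, so its conditional probability is at most $CT^2/N$. □

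Define
$$e_m(v)=\int\|\tilde\gamma_m^v-\tilde\gamma_m^v(1)\,\eta_m\|_*\,\mathrm dy=\tilde{\mathbb E}^v\|\tilde\eta_m^v-\eta_m\|_*\leqslant4 .$$
This is the prediction error when the observations come from the sparse chain itself.

**Lemma 3.4.** *There are $\varepsilon=\mathrm{pl}_NN^{-\beta}$ and $\delta\geqslant1/\mathrm{pl}_N$ such that, with $\mathbf P$-probability tending to one:*

*(i) $e_m(\hat\mu)\leqslant\varepsilon$ for all $m\geqslant1$, and $e_m(v)\leqslant\varepsilon$ for all $v$ and all $m\geqslant2T$;*

*(ii) $\int\min(\tilde\phi_{2T}^v,\phi_{2T}^\pi)\,\mathrm dy\geqslant\delta$ for all $v$ and $\pi$.*

**Proof.** *Step 1: most nodes are good.* For a probability $\eta$, the map $\xi\mapsto\xi-\xi(1)\eta$ increases $\|\cdot\|_*$ by a factor of at most $3$. Lemmas 3.1(iii) and 3.2 therefore give $\mathbf Ee_m(\hat\mu)\leqslant\mathrm{pl}_NN^{-\beta}$ for $m\leqslant2T$. Markov's inequality and a union bound settle this part of (i).

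Next, write
$$\tilde\gamma^j_{r,m}=\sum_iu_i(y_1,\ldots,y_r)\,\hat\gamma^i_{m-r},\qquad u_i\geqslant0,\quad\sum_i\int u_i\,\mathrm dy=1,$$
where $\hat\gamma^i_{m-r}$ uses the later observations. Replacing $\hat\gamma^i_{m-r}$ by $\gamma^{x^i}_{m-r}$ costs $Cm\epsilon_N$. By (2.2), the normalization of $\gamma^{x^i}_{m-r}$ is within $2\tau^{m-r}$ of $\eta_m$. Lemma 3.2 with $r=\lfloor T/2\rfloor$ now gives
$$\mathbf EF_1(j)\leqslant\mathrm{pl}_NN^{-\beta},\qquad\text{where }F_1(j)=\sum_{m=T}^{2T}e_m(j).$$

Let $F_2(j)=\int|\tilde\phi^{v_j}_{2T}-\phi_{2T}|\,\mathrm dy$, where $v_j=S^{2r_0}(j,\cdot)$. Apply Lemma 3.2 to total masses, with $r=r_0$ and $m=2r_0+2T+1$. Use the same decomposition, and integrate out the first $2r_0$ observations. The result is
$$\mathbf EF_2(j)\leqslant CT^4(N^{-\beta}+\theta^{r_0})\log N+CT\epsilon_N+2\tau^{r_0}.$$
This tends to zero for $r_0=\lceil C'\log\log N\rceil$ with $C'$ large.

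Choose $\varepsilon_0=\mathrm{pl}_NN^{-\beta}$, with $\varepsilon_0\geqslant N^{-1/2}$, so that $F=F_1/\varepsilon_0+F_2$ satisfies $\max_j\mathbf EF(j)\to0$. Call $j$ *good* if $F(j)\leqslant1$. By Markov's inequality and Lemma 3.3 with $k=4$, the event
$$\mathcal R=\Big\{N^{-1}\sum_jF(j)\leqslant\kappa/4,\quad\max_iH_i\leqslant N^{-2/3}\Big\}$$
has probability tending to one.

*Step 2: every node is close to a good node.* Let $h$ be the least integer with $\nu^{h-1}\geqslant\log^2N$. Fix a node $i$. In breadth-first order, reveal the slots of all nodes at directed distance less than $h$ from $i$. With probability at least $1-\mathrm{pl}_NN^{-2}$, at most one of these slots points to a node already discovered. In that case the set $D$ of nodes at distance $h$ satisfies $\log^2N\leqslant|D|\leqslant\mathrm{pl}_N$. Its rows have not been revealed.

Let $S'$ be obtained by redrawing the rows of $D$ independently, and let $F'$ be the function $F$ for $S'$. Then $|F-F'|\leqslant K_NH_D$, with $K_N=CT/\varepsilon_0+C\leqslant\mathrm{pl}_NN^{1/2}$. So every node outside
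$$\mathcal B=\{j:\ F'(j)+K_NH_D(j)>1\}$$
is good for $S$. On $\mathcal R$,
$$|\mathcal B|/N\leqslant\kappa/4+2K_N|D|N^{-2/3}\leqslant\kappa/2 .$$

Given the exploration, $\mathcal B$ is a function of $S'$, and is therefore independent of the original rows of $D$. The probability that $|\mathcal B|\leqslant\kappa N/2$ and that $J(i',1)\in\mathcal B$ for all $i'\in D$ is thus at most $2^{-\log^2N}$. Take a union bound over $i$. With probability tending to one, every node leads to a good node in at most $h+1$ steps. We work on this event.

*Step 3: proof of (i).* Let $\varsigma\leqslant m-T$ be a stopping time of the sparse chain $\tilde X$. Decompose $\tilde\gamma^v_m$ according to $(\varsigma,\tilde X_\varsigma)$. The triangle inequality and (2.2) give
$$e_m(v)\leqslant\tilde{\mathbb E}^v\,e_{m-\varsigma}(\tilde X_\varsigma)+4\tau^T .$$
In any $h+1$ steps, the chain meets a good node with conditional probability at least $\nu^{-h-1}\geqslant c/\log^2N$. It therefore meets one between times $m-2T$ and $m-T$ with probability at least $1-1/N$. Let $\varsigma$ be the first such time, or $m-T$ if there is none. We obtain $e_m(v)\leqslant\varepsilon_0+4/N+4\tau^T$.

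*Step 4: proof of (ii).* By concavity it suffices to take $v=i$. Suppose that $i$ leads to the good node $j$ in $k\leqslant h+1$ steps, and put $s=k+2r_0$. With $y'=(y_{s+1},\ldots,y_{2T})$,
$$\tilde\phi^i_{2T}(y)\geqslant\nu^{-k}\prod_{t\leqslant s}\underline g(y_t)\,\tilde\phi^{v_j}_{2T-s}(y'),\qquad\phi^\pi_{2T}(y)\geqslant\kappa^2\prod_{t\leqslant s}\underline g(y_t)\,\phi_{2T-s}(y').$$
Since $F_2(j)\leqslant1$, the minimum of the two densities in $y'$ has integral at least $1/2$. The required integral is therefore at least $\frac12\kappa^2\nu^{-k}(\int\underline g\,\mathrm dy)^s$. This is at least $1/\mathrm{pl}_N$, because $s=O(\log\log N)$. □

**Proof of Theorem 3.1.** Fix a matrix $S$ satisfying Lemma 3.4. Put $k_0=\lceil2\delta^{-1}\log N\rceil$ and $T'=2Tk_0+1$, so that $T'\leqslant\mathrm{pl}_N$. For initial laws $v$ and $\pi$, set
$$\Delta(v,\pi)=\sum_{m=1}^{T'}\tilde{\mathbb E}^v\|\tilde\eta^v_m-\eta^\pi_m\|_* .$$
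Telescoping the conditional observation densities and using (3.1) gives $\int|\tilde\phi^v_{T'}-\phi^\pi_{T'}|\,\mathrm dy\leqslant C\Delta(v,\pi)$. We may thus replace $\tilde{\mathbb E}^v$ by $\mathbb E^\pi$ in any one term, at a cost $C\Delta(v,\pi)$. By (3.2), the filters started from $v$ and $\pi$ satisfy

$$\mathbb E^\pi\,\mathrm{err}(\tilde\Pi_m,\Pi_m)\leqslant C\Delta(v,\pi),\qquad1\leqslant m\leqslant T'.\tag{3.7}$$

As $\Delta(\hat\mu,\mu)\leqslant T'\varepsilon$, this proves the theorem for $n\leqslant T'$.

Now start from arbitrary $(v,\pi)$. Lemma 3.4(i) and (2.2) give
$$\tilde{\mathbb E}^v\Delta(\tilde\Pi_{2T},\Pi_{2T})=\sum_{m=2T+1}^{2T+T'}\tilde{\mathbb E}^v\|\tilde\eta^v_m-\eta^\pi_m\|_*\leqslant2T'\varepsilon .$$
Call a time $t$ a *success* if $\Delta(\tilde\Pi_t,\Pi_t)\leqslant4T'\varepsilon/\delta$. Under $\tilde{\mathbb P}^v$, time $2T$ fails with probability at most $\delta/2$. By Lemma 3.4(ii), it succeeds under $\mathbb P^\pi$ with probability at least $\delta/2$.

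For $n>T'$, consider the times $n-T'+2Tk$ with $1\leqslant k\leqslant k_0$. Given $Y_1,\ldots,Y_t$, the later observations have law $\mathbb P^{\Pi_t}$. Hence all these times fail with probability at most $(1-\delta/2)^{k_0}\leqslant1/N$. Applying (3.7) at the first success yields
$$\mathbb E\,\mathrm{err}(\tilde\Pi_n,\Pi_n)\leqslant CT'\varepsilon/\delta+2/N\leqslant\mathrm{pl}_NN^{-\beta}.$$
□

## 4. Exact rate of convergence of the sparse filter

**Theorem 4.1.** *Assume (A1) and (A2), with $d\geqslant2$ and $\log\nu>\bar I$. In case (V),*
$$\frac{\log\sup_{n\geqslant1}\mathbb E\,W_1(\tilde\Pi_n,\Pi_n)}{\log N}\longrightarrow-\min\Big(\frac1d,\ \beta_\nu\Big)\qquad\text{in $\mathbf P$-probability.}$$

**Remark 4.1.** Under these assumptions, the sparse filter keeps the quantization exponent $1/d$ if and only if $\log\nu\geqslant d\,\Psi(1/d)$. The lower bound is reached at a time $O(\log N)$.

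The loss is caused by rare paths that carry too much likelihood. We first isolate them within one block.

**Lemma 4.1.** *Let $\beta\in(0,1/2)$ satisfy $\Psi(\beta)>\beta\log\nu$, and let $B>1$. There are constants $b$, $K$ and $c_B>0$ with the following property. For large $N$ one can find numbers $w>0$ and $\lambda\geqslant c_B$, a set $\mathcal Y\subset\{\ell\leqslant K\}^b$, and sets $\mathcal H_y$ of node sequences of length $b$, such that for $y\in\mathcal Y$*
$$\nu^{-b}L_b(z,y)\geqslant w\,\hat\phi_b(y)\quad(z\in\mathcal H_y),\qquad\lambda\leqslant\nu^b\,\hat{\mathbb P}\big((\hat X_1,\ldots,\hat X_b)\in\mathcal H_y\big)\leqslant2\lambda .$$
*Moreover, $p_0=\int_{\mathcal Y}\hat\phi_b\,\mathrm dy$ satisfies $p_0w\lambda^{1-\beta}\geqslant B$. Consequently $w\lambda\leqslant1$, $\lambda\leqslant1/B$ and $w\geqslant B$.*

**Proof.** Let $\alpha=1/(1-\beta)$ and $W=\nu^{-b}L_b(\hat X,y)/\hat\phi_b(y)$. There is $c>0$ such that, for large $b$ and then large $N$,
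$$\int\hat\phi_b\,(\nu^b\,\hat{\mathbb E}W^\alpha)^{1/\alpha}\,\mathrm dy=\nu^{-\beta b}\hat G_b(\beta)\geqslant\mathrm e^{cb}.$$
The integrand is at most $\prod_k\bar g(y_k)$. By (A2), with $K=Cb$, the complement of $\{\ell\leqslant K\}^b$ contributes at most $1$.

On the remaining set, $\nu^{-b}\mathrm e^{-Kb}\leqslant W\leqslant\mathrm e^{Kb}$. Split this range into $O(b^2)$ intervals $[w,2w)$. For each of them, let $\mathcal H_y=\{w\leqslant W<2w\}$ and $\lambda(y)=\nu^b\hat{\mathbb P}(\mathcal H_y)$. By subadditivity, one interval has
$$\int_{\{\ell\leqslant K\}^b}\hat\phi_b\,w\,\lambda(y)^{1/\alpha}\,\mathrm dy\geqslant\mathrm e^{cb}/(Cb^2).$$
The values $\lambda(y)<\mathrm e^{-2Kb}$ contribute at most $1$. The others fall into $O(b^2)$ intervals $[\lambda,2\lambda)$. One of these gives $p_0w\lambda^{1/\alpha}\geqslant\mathrm e^{cb}/(Cb^4)$, which exceeds $B$ for large $b$.

Finally, $w\lambda\leqslant\nu^b\hat{\mathbb E}W=1$ and $p_0\leqslant1$. Hence $\lambda^{-\beta}\geqslant B$, and the last two assertions follow. □

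**Proof of Theorem 4.1.** The upper bound is Theorem 3.1(a). Since $\mu$ has a bounded density,
$$\mathbb E\,W_1(\tilde\Pi_n,\Pi_n)\geqslant\mathbb E\min_i|X_n-x^i|\geqslant cN^{-1/d}.$$
It remains to prove a lower bound $cN^{-\beta}/\log N$ for each $\beta\in(\beta_\nu,1/2)$. The convex function $\Psi(\beta)-\beta\log\nu$ is negative near zero, so it is strictly positive at such a $\beta$.

Apply Lemma 4.1 with a large $B$. In this proof $C,C_1,C_2$ do not depend on $B$, whereas $c_B,C_B$ may. Let $C_1=2\kappa^{-2}$, and let $m$ be the least integer with $N(C_1\lambda)^m\leqslant1$. Then $n=mb$ is of order $\log N$. Fix $y=(y^{(1)},\ldots,y^{(m)})\in\mathcal Y^m$.

*Step 1: heavy paths.* Call a path of length $n$ *heavy* if it is simple and $(\omega_{(q-1)b+1},\ldots,\omega_{qb})\in\mathcal H_{y^{(q)}}$ for every $q$. Let $\mathcal N(S)$ be the number of heavy paths all of whose steps are present.

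Ignore simplicity for the moment, and give each such path the weight $\prod\hat P$. From any node, one block has total weight between $\kappa^2\lambda$ and $C_1\lambda$. The total weight of all paths therefore lies between $c_BC^{-m}$ and $1$. After normalization, (2.1) shows that $\omega_0$ takes each value with probability at most $C/N$. Likewise, given the past, each block takes each value with probability at most $C_BN^{-b}$. The path is thus simple with probability tending to one, and
$$c_BC^{-m}\leqslant\mathbf E\mathcal N\leqslant1 .$$
Let $\omega^*$ be a heavy path drawn with probability proportional to its weight, independently of $S$. It visits any given node with probability at most $C_Bn/N$.

On $\{\ell\leqslant K\}^b$, the functions $L_b(\cdot,y)/\prod\bar g(y_k)$ are uniformly Lipschitz and bounded below. By Lemma 3.1(ii), $\hat\phi_b/\phi_b\to1$ uniformly on this set. With (2.1), this gives

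$$C^{-m}\leqslant\phi_n(y)\Big/\prod_q\hat\phi_b(y^{(q)})\leqslant C^m .\tag{4.1}$$

Each present heavy path therefore contributes at least
$$t=c_B(w/C_2)^m/N$$
to $R_n=\tilde\phi_n(y)/\phi_n(y)$. Since $w\leqslant1/\lambda$ and $m$ is minimal, we can ensure $t\leqslant1$ by taking $C_2\geqslant C_1$ and $c_B$ small. If $B\geqslant2C_2$, then $Nt$ exceeds a positive power of $N$.

*Step 2: planting.* Let $S^*$ be obtained by overwriting the slots along $\omega^*$ so that all its steps are present. The law of $S^*$ is that of $S$ biased by $\mathcal N$, in the spirit of Lyons *et al.* (1995).

Every path of $S$ that avoids the nodes of $\omega^*$ survives. Given $S$, the other paths contribute on average at most $C_Bn^2R_n(S)/N$ to $R_n(S)$. So, on the event $|R_n(S)-1|\leqslant t/4$,

$$R_n(S^*)\geqslant1+t/2\quad\text{with conditional probability }1-o(1).\tag{4.2}$$

We also claim that

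$$\mathbf E[\mathcal N(S^*)\mid\omega^*]\leqslant C_Bn^3 .\tag{4.3}$$

Heavy paths with no stretch along $\omega^*$ contribute at most $1$. There are at most $(n+1)^{3q}$ ways to prescribe $q\geqslant1$ stretches with their shifts. Given these, sum the product of $\hat P$ over the non-common steps, block by block.

A block that meets no stretch contributes at most $C_1\lambda\leqslant1$, and a block made of common steps contributes at most $1$. Each remaining block contains an end of a stretch, so there are at most $2q$ of them, and each contributes at most $\nu^b$. Entering a stretch costs a further factor $1/(\kappa N)$. The starting node contributes $N$, or $1$ if a stretch begins there. The total is at most $N(\nu^{2b}/(\kappa N))^q$, and summing over the choices and over $q$ proves (4.3).

If $\mathbf P(|R_n-1|>t/4)<1/2$, then (4.2) and (4.3) give
$$\mathbf P(R_n\geqslant1+t/2)\geqslant\mathbf E\mathcal N\cdot\mathbf E\Big[\frac{\mathbf 1\{R_n(S^*)\geqslant1+t/2\}}{\mathcal N(S^*)}\Big]\geqslant c_Bn^{-3}\,\mathbf E\mathcal N .$$
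In either case, $\mathbf E\min(|R_n-1|,1)\geqslant c_Bn^{-3}C^{-m}t$, uniformly in $y\in\mathcal Y^m$.

*Step 3: conclusion.* Set
$$V(S)=\int_{\{\ell\leqslant K\}^n}\min(|R_n-1|,1)\,\phi_n\,\mathrm dy .$$
Use (4.1), Lemma 4.1 and $\lambda^{-m}\geqslant N$. For $B$ large,
$$\mathbf EV\geqslant\frac{c_B}{n^3N}\Big(\frac{p_0w}{C}\Big)^m\geqslant\frac{c_B}{n^3}\Big(\frac BC\Big)^mN^{-\beta}\geqslant2N^{-\beta}.$$

Redrawing row $i$ changes $V$ by at most $CH_i$. The Efron–Stein inequality (Steele 1986) bounds the variance of $V$ by half the sum of the mean squared changes. By Lemma 3.3, this is at most $\mathrm{pl}_N/N$. As $\beta<1/2$, we get $V\geqslant N^{-\beta}$ with probability tending to one.

Finally, $\min(|R-1|,1)\leqslant2|\log R|$. Hence (2.3) gives $V\leqslant2K\mathrm e^Kn\max_{k\leqslant n}\mathbb E\,W_1(\tilde\Pi_k,\Pi_k)$, which completes the proof. □

## 5. Lower bounds for arbitrary quantization trees

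The nodes and weights may now be chosen in any way, and may vary with time. Let $\mathcal G=\{g(x,\cdot):x\in E\}$, a compact subset of $L^1(\mathrm dy)$. We add one assumption.

**(A3)** Distinct probability measures on $\mathcal G$ have distinct mixture densities.

Both Gaussian examples of Section 2 satisfy (A3), by uniqueness of the Fourier and Laplace transforms. The sensor need not be injective. For $\rho>0$, define
$$\Lambda(\rho)=\limsup_{n\to\infty}\frac1n\,\mathbb E\log\mathbb E[\mathrm e^{\rho\imath_n}\mid X].$$
The long-run error of a tree is
$$\mathcal E=\liminf_{n\to\infty}\frac1n\sum_{k=1}^n\mathbb E\,W_1(\tilde\Pi_k,\Pi_k).$$

**Theorem 5.1.** *Assume (A1)–(A3).*

*(a) If $\log\nu<\bar I$, there is $c>0$ such that $\mathcal E\geqslant c$ for every tree of connectivity $\nu$.*

*(b) If $\Lambda(\rho)>\rho\log\nu$, there is $c>0$ such that, for large $N$, every tree of connectivity $\nu$ with at most $N$ nodes at each time has $\mathcal E\geqslant cN^{-\rho}/\log N$.*

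**Remark 5.1.** Under (A1)–(A3), trees of connectivity $\nu$ can thus approximate the filter uniformly in time if $\log\nu>\bar I$, and cannot if $\log\nu<\bar I$. The statement concerns the recursion (1.1) with stochastic matrices. It does not cover schemes that are periodically restarted.

**Lemma 5.1.** *Let $u$ be continuous on $E^b$ and depend only on $(g(x_k,\cdot))_{k\leqslant b}$. Under (A3), $u$ is a uniform limit of functions $x\mapsto\int\psi(y)L_b(x,y)\,\mathrm dy$ with $\psi$ bounded.*

**Proof.** By compactness, $u$ defines a continuous function on $\mathcal G^b$. Take $b=1$, and consider a signed measure on $\mathcal G$ that annihilates all the functions in the statement. Its positive and negative parts have the same mass and the same mixture density, so it vanishes by (A3). The Hahn–Banach theorem gives the result. For general $b$, use the density of sums of product functions. □

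**Proof of Theorem 5.1.** (a) Fix $\delta>0$ with $7\delta<\bar I-\log\nu$. Apply Lemma 5.1, with accuracy $\delta$, to
$$u(x)=\int g(x,y)\log\frac{g(x,y)}{\bar g(y)}\,\mathrm dy .$$
Put $r_n(y)=\prod_{k\leqslant n}\bar g(y_k)\mathrm e^{\psi(y_k)}$. Given any signal path, $\log(L_n/r_n)$ is a sum of independent variables. Their means lie in $[-\delta,\delta]$, and they have a uniformly bounded exponential moment. Hence, for some $c_1\in(0,\delta)$, we have $|\log(L_n/r_n)|\leqslant2\delta n$ outside an event of probability $2\mathrm e^{-c_1n}$.

A tree with $N_0$ initial nodes has at most $N_0\nu^n$ trajectories. Those of probability below $\nu^{-n}\mathrm e^{-\delta n}$ have total mass at most $N_0\mathrm e^{-\delta n}$. Moreover, $\tilde\phi_n$ is at least the contribution of the trajectory actually followed. So the set
$$A_n=\{\tilde\phi_n\geqslant\nu^{-n}\mathrm e^{-3\delta n}r_n\}$$
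satisfies $\tilde{\mathbb P}(A_n^c)\leqslant(N_0+2)\mathrm e^{-c_1n}$.

Under $\mathbb P$, Markov's inequality and Lemma 2.1 give, with probability tending to one,
$$\tilde\phi_n\leqslant\mathrm e^{\delta n}\phi_n=\mathrm e^{\delta n-\imath_n}L_n\leqslant\mathrm e^{(4\delta-\bar I)n}r_n .$$
Thus $\mathbb P(A_n)\to0$, and
$$\mathbb P(R_n\geqslant\mathrm e^{-c_1n/2})\leqslant\mathbb P(A_n)+\mathrm e^{c_1n/2}\,\tilde{\mathbb P}(A_n^c)\longrightarrow0 .$$
It follows that $\liminf n^{-1}\mathbb E|\log R_n|\geqslant c_1/2$. By (2.3),
$$K\mathrm e^K\mathcal E+\mathbb E[\ell(Y_1)\mathbf 1_{\ell(Y_1)>K}]\geqslant c_1/2 .$$
A large $K$ gives the claim.

(b) For $x\in E^b$, set
$$U(x,y)=\kappa^2\nu^{-b}\,\frac{L_b(x,y)}{\phi_b(y)}\,\mathbf 1_{\{\ell\leqslant K\}^b}(y),\qquad u(x)=\log\int U(x,y)^\rho L_b(x,y)\,\mathrm dy .$$
By the hypothesis and monotone convergence, we can choose $b$ and then $K$ so that $\mathbb Eu(X_1,\ldots,X_b)>3$. Where $U>0$, its logarithm is bounded. Let $\psi$ approximate $u$ within $1/2$, as in Lemma 5.1.

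Put $m=\lceil3\rho\log N\rceil$ and $n=mb$. We show that, for any tree as in (b) and any initial laws $(v,\pi)$,

$$\varepsilon:=\sum_{k=1}^n\mathbb E^\pi W_1(\tilde\Pi_k,\Pi_k)\geqslant cN^{-\rho}.\tag{5.1}$$

Applying this conditionally to successive windows of length $n$ proves (b).

We may assume $\varepsilon\leqslant N^{-\rho}$. Use (2.3), separating the times at which $\ell(Y_k)>\frac\rho2\log N$. This shows that $R_n\to1$ in $\mathbb P^\pi$-probability, and hence that $\int|\tilde\phi_n^v-\phi^\pi_n|\,\mathrm dy\to0$. This limit and those below are uniform in the tree and in $(v,\pi)$.

Denote blocks by superscripts $(q)$. By the ergodic theorem and (2.1),
$$\sum_{q\leqslant m'}\psi(Y^{(q)})\geqslant2m'\qquad\text{for all }m'\in[\sqrt m,m],$$
with $\mathbb P^\pi$-probability tending to one. The same then holds under $\tilde{\mathbb P}^v$. Apply Hoeffding's inequality given the trajectory $x$ of the tree. With $\tilde{\mathbb P}^v$-probability tending to one,

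$$\sum_{q\leqslant m'}u(x^{(q)})\geqslant m'\qquad\text{for all }m'\in[\sqrt m,m].\tag{5.2}$$

Let $Q_k$ be the probability of the sequence of nodes followed up to time $k$. Then $\nu^{-k}/Q_k$ is a supermartingale with initial mean at most $N$. With probability at least $3/4$, therefore,

$$Q_k\geqslant\nu^{-k}/(4N)\qquad\text{for all }k\leqslant n.\tag{5.3}$$

Fix a trajectory satisfying (5.2) and (5.3). Such trajectories have total probability at least $1/2$. Put $U_q=U(x^{(q)},Y^{(q)})$, and let $\varsigma$ be the first $m'$ with $\prod_{q\leqslant m'}U_q\geqslant8N$.

Tilt the law of block $q$ by the density $U_q^\rho\,\mathrm e^{-u(x^{(q)})}$. Under the tilted law the $\log U_q$ are independent and bounded. Their means are at least $u(x^{(q)})/\rho$, because relative entropy is non-negative. Their sum over $q\leqslant m$ thus has mean at least $3\log N$, so $\varsigma\leqslant m$ with tilted probability tending to one.

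Boundedness also gives $\varsigma\geqslant\sqrt m$ and $\prod_{q\leqslant\varsigma}U_q\leqslant CN$. Undoing the tilt at time $\varsigma$ and using (5.2), we find that $\varsigma\leqslant m$ has probability at least $cN^{-\rho}$. On this event, (2.1) and (5.3) give $R_{\varsigma b}\geqslant2$.

Let $A$ be the event that $R_k$ first reaches $[2,\infty)$ at a time $k\leqslant n$, with $\ell(Y_t)\leqslant K$ for all $t\leqslant k$. We have shown that $\tilde{\mathbb P}^v(A)\geqslant cN^{-\rho}$. At that time $R_k\leqslant2\mathrm e^K$, so $\mathbb P^\pi(A)\geqslant cN^{-\rho}$ as well. On $A$, (2.3) gives
$$K\mathrm e^K\sum_{k\leqslant n}W_1(\tilde\Pi_k,\Pi_k)\geqslant\log2,$$
and (5.1) follows. □

## 6. On practical implementation

### 6.1. Complexity

The full matrix $\hat P$ is never needed. In case (V), a target $J(i,a)$ is one simulated transition from the point or cell $i$, followed by a nearest-neighbour search. In case (R), it is drawn by rejection from the uniform law on the nodes, with at most $\kappa^{-2}$ evaluations of $p$ on average.

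What is stored is $N$ points, $N$ weights and $\nu N$ indices, whatever the horizon. Each observation then costs $N$ evaluations of $g$ and $O(\nu N)$ arithmetic operations.

### 6.2. Two illustrations

*A scalar sensor.* Let $Y_k=h(X_k)+\sigma\zeta_k$, with $h$ real and Lipschitz and the $\zeta_k$ standard Gaussian. Then
$$\int\bar g\,\mathrm dy=1+\frac{\max h-\min h}{\sigma\sqrt{2\pi}} .$$
By Lemma 2.1, Theorem 3.1(b) applies with $\beta=1/2$ for every $\nu$ larger than this number. In particular, two connections per node suffice when $\max h-\min h<\sigma\sqrt{2\pi}$. This holds for every signal satisfying (A1), in every dimension.

*A case where both exponents are explicit.* Let the $X_k$ be independent and uniform, with $d\geqslant2$. Observe their first coordinate modulo one, through additive noise with a non-constant von Mises density $\zeta$. Put $D_\alpha=(\alpha-1)^{-1}\log\int\zeta^\alpha$, which increases strictly with $\alpha$. Then
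$$\Psi(\beta)=\beta D_{1/(1-\beta)},\qquad\Lambda(\rho)=\rho D_{1+\rho}.$$
Suppose that $D_\alpha=\log\nu$ for some $\alpha\in(1,d/(d-1))$. The frozen Monte Carlo matrix has exponent exactly $(\alpha-1)/\alpha$, and no tree of connectivity $\nu$ has an exponent above $\alpha-1$. In this example, optimizing the tree can improve the exponent by at most the factor $\alpha$, which tends to one at the threshold.

## Appendix A: Proof of Lemma 2.1

By (2.1), $\imath_n$ is additive over consecutive blocks up to $2\log(1/\kappa)$ for each cut. Also $|\imath_n|\leqslant\sum_k\ell(Y_k)$ and $\mathbb E\imath_n\geqslant0$. The process $(X,Y)$ is stationary and ergodic, so the subadditive ergodic theorem gives the convergence of $\imath_n/n$.

Let $\alpha=1/(1-\beta)$. We have $1\leqslant G_{n+m}\leqslant\kappa^{-2}G_nG_m$, so $\Psi$ exists. An $L^\alpha$ norm is log-convex in $1/\alpha$, and integration preserves log-convexity. Hence $\Psi$ is convex. The bound $\mathbb EL_n^\alpha\leqslant\phi_n\prod_k\bar g(y_k)^{\alpha-1}$ and Hölder's inequality give $G_n\leqslant(\int\bar g)^{n\beta}$.

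With $t=\alpha-1=\alpha\beta$, we have $G_n=\mathbb E\big[\mathbb E[\mathrm e^{t\imath_n}\mid Y]^{1/\alpha}\big]$. Jensen's inequality yields
$$\beta\,\mathbb E\imath_n\leqslant\log G_n\leqslant\alpha^{-1}\log\mathbb E\,\mathrm e^{t\imath_n}.$$
The first inequality gives $\Psi(\beta)\geqslant\beta\bar I$. For the second, cut time into blocks of length $b$ and apply (2.1) to each block:
$$\mathbb E\,\mathrm e^{t\imath_{mb}}\leqslant\Big[\kappa^{-2t}\mathrm e^{tb\bar I}\Big(1+\kappa^{-2}\,\mathbb E\big(\mathrm e^{t|\imath_b-b\bar I|}-1\big)\Big)\Big]^m .$$
By (A2) and dominated convergence,
$$\limsup_{\beta\downarrow0}\frac{\Psi(\beta)}\beta\leqslant\bar I+\frac{2\log(1/\kappa)+\kappa^{-2}\,\mathbb E|\imath_b-b\bar I|}{b}.$$
Letting $b\to\infty$ completes the proof. □

## Appendix B: Proof of Lemma 3.1

(i) The density of $\mu$ is Lipschitz and obeys the same bounds as $p$. In case (V), every cell has volume of order $1/N$. In case (R), the claim follows directly from the definition.

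(ii) We have $W_1(\hat\mu,\mu)\to0$ and $\max_iW_1(\hat P(i,\cdot),P(x^i,\cdot))\to0$. In case (V), both quantities are $O(N^{-1/d})$. In case (R), use the weak convergence of the empirical measure and the Lipschitz continuity of $p$. Convergence of the finite-dimensional laws follows by induction. The convergence of $\hat G_n$ follows by domination by $\prod_k\bar g(y_k)$.

(iii) Telescope $\hat\gamma_m^v-\gamma_m^\pi$ over the initial law and the $m$ transitions. In each term, the factors to the left of the difference form a positive measure whose mass integrates to one. The factors to the right do not increase the integrated total variation. The integral to be bounded is therefore at most $2(m+1)\max_\xi\mathcal D(\xi)$, where
$$\mathcal D(\xi)=\|\xi\|_*+\iint|\xi(g_y\,p(\cdot,x'))|\,\mathrm dx'\,\mathrm dy,$$
and $\xi$ runs over $\hat\mu-\mu$ and the $N$ measures $\hat P(i,\cdot)-P(x^i,\cdot)$.

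In case (V), the test functions in the second term have supremum and Lipschitz constant at most $C\bar g(y)(1+\ell(y))$. Hence $\mathcal D(\xi)\leqslant CN^{-1/d}$.

In case (R), $\mathcal D(\xi)$ has the form $\int|\xi(\varphi_z)|\,\mathrm dz$ for fixed functions with $\int\|\varphi_z\|_\infty\,\mathrm dz<\infty$. Given $x^i$, the variable $\xi(\varphi)$ is an average of bounded, independent, centred terms, apart from one term, divided by a number at least $\kappa$. By Hoeffding's inequality, its $L^r(\mathbf P)$ norm is at most $C\|\varphi\|_\infty\sqrt{r/N}$. Take $r=\log N$. Minkowski's and Markov's inequalities give
$$\mathbf P\Big(\max_\xi\mathcal D(\xi)>N^{-1/2}\log N\Big)\leqslant(N+1)\big(C/\sqrt{\log N}\big)^{\log N}.$$
This is summable in $N$, and the Borel–Cantelli lemma completes the proof. □
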